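# Telling drift from dependence in a single data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept drift is a change of the data distribution over time. On a single stream it competes with a second explanation, since a stationary process with long memory can imitate a change. Guarantees for drift detectors exclude this by assuming independence or limited dependence. We determine what can be detected without such an assumption. A detector has level $\alpha$ if, on *every* stationary stream, the probability that it ever raises an alarm is at most $\alpha$. For every $\sigma$-compact family of continuous time drift processes running at unknown speed, we prove that the optimal asymptotic power is exactly $\min\{1,\alpha/\rho\}$, where $\rho$ is a deterministic recurrence density of the family. In particular, a change at time $\tau$ between two unknown distributions is detectable, and the optimal delay is $\tau/\alpha$. A simple procedure turns any drift detector into one of level $\alpha$, and it attains this delay up to a factor arbitrarily close to one. The drifting data may be dependent too, with any prescribed mixing rate. No detector can serve all rates.

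## 1 INTRODUCTION

Learning from data streams requires noticing when the underlying distribution changes (Gama et al., 2014). Hinder, Artelt and Hammer (2019) model such change by a drift process $p_t$ in continuous time. They relate drift to change points and to non-stationarity, and they show that it is equivalent to dependence between data $X$ and time $T$. For independent observations, this reduces drift detection to an independence test. Real streams are rarely independent, however, and a slowly fluctuating stationary signal also looks dependent on time. Hinder, Vaquet and Hammer (2023) therefore ask whether non-stationarity is a usable notion of drift for one dependent stream, and they argue by examples that it is not.

Existing guarantees restrict the drift-free streams. Conformal martingales control the probability of ever raising a false alarm under exchangeability (Vovk, 2021). In that setting, Bhattacharyya and Ramdas (2026) obtain the optimal delay, of order $\log\tau$ for a change at time $\tau$, and Ramdas (2026) characterizes detectability in i.i.d. models. Monitoring procedures for time series control false alarms asymptotically, under weak dependence (Chu et al., 1996; Gösmann et al., 2021; Heinrichs, 2026).

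Less is known for general stationary processes. A change between ergodic regimes can be located if it is known to exist (Khaleghi and Ryabko, 2012), but one cannot consistently decide whether two ergodic samples have the same law (Ryabko, 2010). Shen and Wirjanto (2015) describe the infinite paths of stationary processes by recurrence properties. Certain events have small probability under every stationary law, such as many upcrossings of a running mean (Bishop, 1966) or a maximum near a prescribed interior location (Samorodnitsky and Shen, 2013). Shift tests use stationarity to test the independence of two series (Harris, 2020; Yao and Zhou, 2026). To our knowledge, it has not been determined which drift can be told apart from the class of all stationary streams, or how fast.

This contribution answers both questions. Section 2 gives an exact formula for the optimal power, derives the optimal delay for change points, and shows that the one assumption made on the noise cannot be dropped. Section 3 gives an explicit algorithm and evaluates the formula for common types of drift.

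## 2 A THEORY OF DETECTABLE DRIFT

We first define the objects and then state the results. All proofs are in the supplemental material, whose lemmas carry the prefix "A".

### 2.1 Definition of episodes and detectors

Let $\mathfrak X$ be a compact metric space with at least two points. This covers $\mathbb R^d$ by compactification, and every non-trivial standard Borel space up to isomorphism. Fix a dense sequence $f_1,f_2,\dots$ of continuous functions $\mathfrak X\to[0,1]$, and identify a probability measure $P$ with the vector $(2^{-j/2}\int f_j\,dP)_j\in\ell^2$. The probability measures then form a compact convex set $\mathbf P$, on which $\|P\|\le1$ and $\|P-Q\|\le1$.

**Definition 1.** A *path* is a measurable map from an interval to $\mathbf P$, up to null sets. An *episode* is a path on $[0,1]$, that is, a drift process with uniform time distribution. The *zoom* of a path $q$ to $I=[s,s+\ell]$ is the episode $q^I_t=q_{s+\ell t}$.

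We use two metrics on episodes:

$$
\|p-q\|_1=\int_0^1\|p_t-q_t\|\,dt,\qquad d(p,q)=\sup_{u\le1}\Big\|\int_0^u(p_t-q_t)\,dt\Big\|\le\|p-q\|_1 .
$$

Let $\Delta(p)$ be the $d$-distance from $p$ to the constant episodes. Then $\Delta(p)>0$ exactly when $p$ has drift, or equivalently when data and time are dependent (Hinder et al., 2019). We regard a data sequence $x_1,x_2,\dots$ as the path that equals the Dirac measure $\delta_{x_i}$ on $[i-1,i)$.

**Definition 2.** A *mixing rate* is a non-increasing sequence $r(k)\to0$. Let $n\ge1$ be real. An *$r$-sample* of an episode $p$ of *duration* $n$ is a random sequence $X_1,\dots,X_{\lfloor n\rfloor}$ such that $X_i$ has law $n\int_{(i-1)/n}^{i/n}p_t\,dt$ and, for all $i$ and $k$,

$$
|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le r(k)
$$

whenever $A$ depends on $X_1,\dots,X_i$ and $B$ depends on $X_{i+k},X_{i+k+1},\dots$.

Independent observations form an $r$-sample for every $r$. The rate may be arbitrarily slow, and the dependence structure may vary over time.

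**Definition 3.** A *detector* is a stopping time $\sigma\in\{1,2,\dots,\infty\}$ of the data, possibly using an independent random seed. It has *level* $\alpha$ if $\mathbb P(\sigma<\infty)\le\alpha$ for every stationary process $X_1,X_2,\dots$. Its *power* against $p$ is

$$
\operatorname{pow}_r(\sigma,p)=\liminf_{n\to\infty}\ \inf\ \mathbb P(\sigma\le n),
$$

where the infimum runs over all $r$-samples of $p$ of duration $n$.

The detector is not told $n$, so it does not know the speed of the drift. The level is not asymptotic, and it assumes neither mixing nor ergodicity.

**Remark 1.** Requiring the false alarm bound only for exponentially mixing stationary processes gives the same notion of level. Definition 3 therefore also describes the situation in which weak dependence is plausible but its constants are unknown.

### 2.2 Road map

Table 1 summarizes what our results say about a single change at time $\tau$.

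| False alarms controlled on | Noise of the drifting stream | Delay |
|---|---|---|
| exchangeable streams | independent | order $\log\tau$ (known) |
| all stationary streams | one given mixing rate | $\tau/\alpha$ (Corollary 1) |
| all stationary streams | one of countably many given rates | $O(\tau)$ (Corollary 2) |
| all stationary streams | mixing at some rate | can be infinite (Theorem 2) |

*Table 1: Delay under different assumptions.*

### 2.3 Detectable drift as lack of recurrence

A stationary process can imitate any single episode. It cannot always arrange that many different starting times all show an episode from a given family. The following number measures this obstruction.

**Definition 4.** For a family $\mathcal D$ of episodes and an episode $q$, put

$$
O(q,\mathcal D)=\{s\in[0,1): q^{[s,e]}\in\mathcal D\text{ for some }e\in(s,1]\}.
$$

The *recurrence density* of $\mathcal D$ is $\rho(\mathcal D)=\sup_q|O(q,\mathcal D)|$, where $|\cdot|$ is outer Lebesgue measure. The family is *tame* if it is a countable union of $\|\cdot\|_1$-compact sets.

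Thus $\rho(\mathcal D)$ is the largest probability that a member of $\mathcal D$ begins at a uniformly random time within one drift process. Families that depend continuously on a parameter in a $\sigma$-compact set are tame. So is every $F_\sigma$ family of episodes of bounded variation.

**Theorem 1.** *Let $\mathcal D$ be a non-empty tame family, $r$ a mixing rate and $\alpha\in(0,1)$. Then, with $\alpha/0=\infty$,*

$$
\sup_{\sigma\text{ of level }\alpha}\ \inf_{p\in\mathcal D}\operatorname{pow}_r(\sigma,p)=\min\Big\{1,\frac{\alpha}{\rho(\mathcal D)}\Big\}.
$$

*If $\alpha>\rho(\mathcal D)$, one deterministic detector of level $\alpha$ has power $1$ against every $p\in\mathcal D$.*

The value does not depend on $r$. A tame family is detectable with power one at every level exactly when $\rho=0$. No detector improves on a coin flip exactly when $\rho=1$.

The upper bound comes from giving a periodic path a random phase, a device that also appears in examples of Shen and Wirjanto (2015) and Hinder et al. (2023). The main work is to attain it. A detector has to accept approximate occurrences on infinitely many time scales, and a stationary process can offer occurrences with probability about $\rho$ on each scale. Our detector accepts an occurrence only if little of it is covered by much shorter ones. We show that the cost $\rho$ is then paid only once.

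**Remark 2.** Tameness cannot simply be omitted. For $\mathfrak X=\{0,1\}$ and each $\alpha$, there is a family with $\rho=0$ whose optimal power is $\alpha$.

### 2.4 Detectable drift as a lasting change

Let $0<b<1$. Denote by $\mathcal A_b$ the family of *abrupt* episodes, which equal some $P$ on $[0,b)$ and some $Q\ne P$ on $[b,1]$. Denote by $\mathcal S_b\supset\mathcal A_b$ the family of *settling* episodes, which have drift but are constant on $[b,1]$.

For an abrupt episode the change occurs at time $\tau=bn$. An alarm by time $n$ has delay at most $w\tau$, where $w=(1-b)/b$.

**Corollary 1.** *We have $\rho(\mathcal A_b)=\rho(\mathcal S_b)=\min\{1,b/(1-b)\}$. Hence the optimal power at level $\alpha$ for detecting a change between unknown distributions within delay $w\tau$ is*

$$
\min\{1,\ \alpha\max\{1,w\}\}.
$$

*Power one is attainable if $w>1/\alpha$ and unattainable if $w<1/\alpha$.*

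So a change becomes significant once the new regime has lasted $1/\alpha$ times as long as the old one was observed. To first order, the size of the change plays no role.

### 2.5 Drift under an unspecified mixing rate

The detector of Theorem 1 depends on $r$. This cannot be avoided, even if any delay is allowed and the old regime is free of noise.

**Theorem 2.** *Let $\mathfrak X=\{0,1\}$, let $\sigma$ have level $\alpha$, and let $\alpha<\gamma<1$. There is a stationary, strongly mixing renewal process $Y$ with $\mathbb P(Y_1=0)>0$ such that*

$$
\liminf_{\tau\to\infty}\ \mathbb P\big(\sigma(\underbrace{1,\dots,1}_{\tau},Y_1,Y_2,\dots)<\infty\big)\le\gamma .
$$

The impossibility theorem of Ryabko (2010) concerns decisions whose two error probabilities both vanish. Here a fixed false alarm probability is allowed, and the detector may wait as long as it wishes. The proof adapts an idea from algorithmic randomness: for some convergent series, no procedure can mark all but finitely many terms while marking little mass (Bienvenu and Shen, 2011, Theorem 12).

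## 3 APPLICATIONS

### 3.1 Restart-confirmed drift detection

Let $D$ be any deterministic detector, for instance the first alarm of ADWIN (Bifet and Gavaldà, 2007). It need not have any guarantee. We start a fresh copy of $D$ at every time step, and we accept the alarm of the first copy once alarms have turned out to be rare.

Write $D_s=s+D(x_{s+1},x_{s+2},\dots)$ and $R_N=\#\{s\ge0:D_s\le N\}$. Define

$$
\sigma_{D,\alpha}=\min\Big\{N:\ \max\{D_0,R_N\}\le\frac{\alpha}{1+\alpha}N\Big\}.
$$

**Algorithm 1.** For $N=1,2,\dots$:

1. Start a new copy of $D$, and pass $x_N$ to all running copies.
2. Remove the copies that raise an alarm, and add their number to a counter $R$.
3. If the first copy has raised its alarm at time $D_0$ and $\max\{D_0,R\}\le\alpha N/(1+\alpha)$, report drift.

Restarting a test at every time goes back to Lorden (1971); see also Shekhar and Ramdas (2024). There, an alarm of any copy stops the procedure. Here, alarms of the later copies count as evidence against drift.

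**Theorem 3.** *Let $\alpha\in(0,1)$.*

1. *For every $D$, the detector $\sigma_{D,\alpha}$ has level $\alpha$.*
2. *Let $\tau\ge1$. Suppose that $X_{\tau+1},X_{\tau+2},\dots$ is stationary and $\mathbb P(D_\tau<\infty)\le\eta$. For $\kappa>0$ put $C=(1+\kappa)(1+1/\alpha)$. Then*
$$
\mathbb P(\sigma_{D,\alpha}\le\lceil C\tau\rceil)\ \ge\ \mathbb P\big(D_0\le(1+\kappa)\tau\big)-C\eta/\kappa .
$$
3. *Let $r$ be a mixing rate and $0<b<\alpha/(1+\alpha)$. There are thresholds $\varepsilon(N)\to0$ such that, for $D=\min\{N:\Delta(x^{[0,N]})>\varepsilon(N)\}$, the detector $\sigma_{D,\alpha}$ has power $1$ against every $p\in\mathcal S_b$.*

Part 2 is a finite-sample bound. The assumptions behind $D$ affect only the speed of detection, and the level holds even if they fail. The base detector in part 3 measures the dependence of data and time in a single window, following the idea of SWIDD (Hinder et al., 2019). By Corollary 1, the threshold $\alpha/(1+\alpha)$ is optimal.

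Since levels add, countably many such detectors can run in parallel. Countable unions of uniformly ergodic classes play a similar role in Nobel (2006).

**Corollary 2.** *Let $\alpha\in(0,1)$ and let $r_1,r_2,\dots$ be mixing rates. There is a detector $\sigma$ of level $\alpha$ with the following property. For every $i$ and every non-constant path $p$ on $[0,\infty)$ that converges as $t\to\infty$, there is $H<\infty$ with $\operatorname{pow}_{r_i}(\sigma,p^{[0,H]})=1$.*

With $r_i(k)=i\,k^{-1/i}$, one detector finds every convergent drift under every polynomial mixing rate.

### 3.2 Recurrence densities of common types of drift

**Lemma 1.** *The families in Table 2 are tame and have the stated recurrence densities.*

| Family | $\rho$ |
|---|---|
| change at $b$ from a given $P$ to a given $Q\ne P$ | $b$ |
| trends $\mathrm{Ber}(u+vt)$ with $\lvert v\rvert\ge v_0$, where $0<v_0\le1$ | $1-v_0$ |
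| all trends $\mathrm{Ber}(u+vt)$ with $v\ne0$ | $1$ |
| seasons $\mathrm{Ber}\big(\frac12+\frac12\sin2\pi(\varphi+\omega t)\big)$ with $\omega\ge1$ and $0\le\varphi\le\varphi_0$, where $\varphi_0\le1$ | $\varphi_0$ |

*Table 2: Recurrence densities. $\mathrm{Ber}$ denotes the Bernoulli distribution.*

An ongoing linear trend of unknown size thus cannot be told from dependence. Seasonal drift can, to the extent that its phase is known in advance.

## 4 DISCUSSION

Non-stationarity is a testable notion of drift on a single dependent stream, and the recurrence density says exactly how far. Lasting changes can be certified with no assumption on the drift-free process. The price is a delay of $\tau/\alpha$ in place of order $\log\tau$. By Remark 1, a detector that is faster on all changes exceeds its nominal false alarm probability on some exponentially mixing stationary stream.

Except for Theorem 3(2), our power statements are asymptotic. The general detector of Theorem 1 is not designed to be efficient, and we have not evaluated Algorithm 1 empirically. Rates of convergence in Theorem 1 remain open.

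## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

The proofs follow the order of the paper. Intervals are closed and have positive length. An *integer interval* has integer endpoints.

#### A.1.1 Definition of episodes and detectors

The first lemma is the usual transference argument (Calderón, 1968). The second is the usual covering lemma on the line.

**Lemma A.1.** *Let $\sigma$ be deterministic and put $\sigma_s=s+\sigma(x_{s+1},x_{s+2},\dots)$. If $\#\{s\ge0:\sigma_s\le M\}\le\alpha M$ for all sequences $x$ and all $M$, then $\sigma$ has level $\alpha$.*

*Proof.* Under a stationary law, $\mathbb P(\sigma_s\le M)\ge\mathbb P(\sigma\le N)$ for $0\le s\le M-N$. Hence $(M-N+1)\mathbb P(\sigma\le N)\le\alpha M$. Let $M\to\infty$ and then $N\to\infty$. ∎

**Lemma A.2.** *A finite family of intervals with union $U$ has a subfamily with the same union and total length at most $2|U|$. If a function $g\ge0$ has mean at least $c>0$ on each of the intervals, then $|U|\le(2/c)\int g$.*

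*Proof.* In a minimal subfamily with union $U$, no point lies in three intervals. Both claims follow. ∎

**Lemma A.3.** *The space of episodes is $d$-compact. For episodes $q,q'$ we have $d(q^I,q'^I)\le2d(q,q')/|I|$. For any path $q$, if corresponding endpoints of $I$ and $I'$ differ by at most $v$, then $d(q^I,q^{I'})\le4v/|I|$.*

*Proof.* The primitives $u\mapsto\int_0^uq$ are 1-Lipschitz and take values in a fixed compact set, so the Arzelà–Ascoli theorem applies. A uniform limit has all its difference quotients in $\mathbf P$. Being Lipschitz with values in a Hilbert space, it is the primitive of its derivative, which lies in $\mathbf P$ almost everywhere. This proves compactness.

For $I=[s,s+\ell]$ the primitive of $q^I$ is $G(u)=\ell^{-1}\int_s^{s+u\ell}q$, which gives the first inequality. Define $\ell',G'$ in the same way for $I'$. Then $\|\ell G-\ell'G'\|\le2v$ and $\|(\ell'-\ell)G'\|\le2v$, which gives the second. ∎

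For a sample of $p$ of duration $n$, we write $N=\lfloor n\rfloor$ and $\bar p_u=p_{u/n}$.

**Lemma A.4.** *Let $r$ be a mixing rate and $\eta\in(0,1)$. There is a non-increasing sequence $\varepsilon(\ell)\to0$ with the following property. Call an integer interval $I\subset[0,N]$ noisy if $d(X^I,\bar p^I)>\varepsilon(|I|)$. Then the noisy intervals cover length at most $\eta N$ with probability tending to one as $n\to\infty$, uniformly over all episodes and their $r$-samples.*

*Proof.* Put $\xi_i=\delta_{X_i}-\int_{i-1}^i\bar p$. These vectors are centred and have norm at most 1.

Two $[0,1]$-valued functions of parts of the sample that are $k$ steps apart have covariance at most $r(k)$ in absolute value. This follows by integrating the mixing inequality over their level sets. Hence $|\mathbb E\langle\xi_i,\xi_{i+k}\rangle|\le r(k)$. The mean of $h$ consecutive $\xi_i$ therefore has expected squared norm at most $(1+2\sum_{k<h}r(k))/h$, which tends to zero. For $j\ge1$, choose $h_j$ so that its expected norm is at most $\eta8^{-j}/4$.

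Cut $[0,N]$ into blocks of length $h_j$. Let $g_j$ equal, on each complete block, the norm of the mean of the $\xi_i$ in that block, and let $g_j=0$ on the remainder. Put $\bar g_j=N^{-1}\int g_j$. Markov's inequality gives

$$
\mathbb P(\bar g_j>\eta4^{-j}/2)\le2^{-j}.
$$

The covariance bound also gives $\operatorname{Var}\bar g_j\le h_j(1+2\sum_{k\le N}r(k))/N$. By Chebyshev's inequality, the displayed probability tends to zero for each fixed $j$. Summing over $j$ by dominated convergence, with probability tending to one we have $\bar g_j\le\eta4^{-j}/2$ for all $j$. All these bounds are uniform over episodes and samples.

Choose increasing integers $L_j\ge2^j(2h_j+1)$. Put $\varepsilon(\ell)=2^{1-j}$ for $L_j\le\ell<L_{j+1}$, and $\varepsilon(\ell)=1$ for $\ell<L_1$. Intervals shorter than $L_1$ are never noisy, since $d\le1$.

The integral of $X-\bar p$ over an initial part of $I$ consists of complete blocks, at most $2h_j$ further terms $\xi_i$, and a fractional term of norm at most 1. Thus

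$$
d(X^I,\bar p^I)\le\frac{2h_j+1}{|I|}+\frac1{|I|}\int_Ig_j .
$$

On a noisy interval with $L_j\le|I|<L_{j+1}$, the mean of $g_j$ therefore exceeds $2^{-j}$. By Lemma A.2, these intervals cover at most $2^{j+1}N\bar g_j\le\eta2^{-j}N$. Sum over $j$. ∎

On the event of Lemma A.4, no interval longer than $\eta N$ is noisy.

*Proof of Remark 1.* Let $X$ be stationary. Place a cut between any two consecutive times independently with probability $\theta$, and fill the resulting segments with independent copies of $X$. The new process is stationary and has mixing rate $(1-\theta)^k$. With probability $(1-\theta)^{N-1}$, its first $N$ observations come from a single copy. The false alarm bound for the new process thus gives $(1-\theta)^{N-1}\mathbb P(\sigma(X)\le N)\le\alpha$. Let $\theta\to0$ and then $N\to\infty$. ∎

#### A.1.2 Detectable drift as lack of recurrence

**Lemma A.5.** *If $\sigma$ has level $\alpha$, then $\rho(\mathcal D)\inf_{p\in\mathcal D}\operatorname{pow}_r(\sigma,p)\le\alpha$ for every non-empty family $\mathcal D$.*

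*Proof.* Extend an episode $q$ with period 1, and let $U$ be uniform on $[0,1)$. Given $U$, draw the $X_i$ independently with laws $M\int_{U+(i-1)/M}^{U+i/M}q$. This process is stationary, because $U+1/M$ is uniform modulo 1. Put $\pi_M(u)=\mathbb P(\sigma<\infty\mid U=u)$. By Fatou's lemma,

$$
\int_0^1\liminf_{M\to\infty}\pi_M(u)\,du\le\alpha. \tag{1}
$$

Suppose $q^{[u,u+\ell]}=p\in\mathcal D$. Given $U=u$, the stream begins with the independent sample of $p$ of duration $\ell M$. So the integrand at $u$ is at least $\operatorname{pow}_r(\sigma,p)$. Take the supremum over $q$. ∎

Approximate occurrences on a bounded range of scales are hardly more frequent than exact ones.

**Lemma A.6.** *Let $\mathcal C\subset\mathcal D$ be non-empty and $\|\cdot\|_1$-compact, and let $\lambda,\eta\in(0,1)$. For all sufficiently small $\delta>0$, the following holds for every sequence $x_1,\dots,x_M$. At most $(\rho(\mathcal D)+\eta)M$ integers are left endpoints of an integer interval $I\subset[0,M]$ with*

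$$
|I|\ge\max\{\lambda M,4/\delta\}\qquad\text{and}\qquad d(x^I,\mathcal C)\le\delta .
$$

*Proof.* Let $O_\delta(q)$ be the set of left endpoints of intervals $I\subset[0,1]$ with $|I|\ge\lambda/2$ and $d(q^I,\mathcal C)\le\delta$. It is closed by Lemma A.3. We claim that for small $\delta$, every episode $q$ satisfies $|O_{2\delta}(q)|\le\rho(\mathcal D)+\eta$.

Otherwise there are $\delta_j\to0$ and episodes $q_j$ with $|O_{\delta_j}(q_j)|>\rho(\mathcal D)+\eta$. By compactness we may assume that $q_j\to q$ in $d$. The points $s$ that lie in infinitely many of these sets form a set of measure at least $\rho(\mathcal D)+\eta$. For such an $s$, the right endpoints of the witnessing intervals have an accumulation point $e\ge s+\lambda/2$. Lemma A.3 gives $d(q^{[s,e]},\mathcal C)=0$. Since $\mathcal C$ is also $d$-compact, $q^{[s,e]}\in\mathcal C$. Hence $|O(q,\mathcal D)|\ge\rho(\mathcal D)+\eta$, a contradiction.

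Now let $\delta\le1$, and let $I=[s,e]$ be as in the statement. For $s'\in[s,s+1)$, the interval $[s',e]$ has length at least $\lambda M/2$, and $d(x^{[s',e]},\mathcal C)\le\delta+4/|I|\le2\delta$. So $[s/M,(s+1)/M)\subset O_{2\delta}(x^{[0,M]})$, and the claim gives the bound. ∎

Members of a compact family are nearly constant on most short intervals.

**Lemma A.7.** *Let $\mathcal C$ be $\|\cdot\|_1$-compact and $c,\eta>0$. For all sufficiently large $\Lambda$ and all $p\in\mathcal C$, any finite family of intervals $I\subset[0,1]$ with $|I|\le1/\Lambda$ and $\Delta(p^I)\ge c$ covers length at most $\eta$.*

*Proof.* Let $\Pi_B$ average over each of $B$ equal cells. These maps are $L^1$-contractions that converge pointwise to the identity, so they converge uniformly on $\mathcal C$. Choose $B$ with $\|p-\Pi_Bp\|_1\le c\eta/4$ on $\mathcal C$.

If $I$ lies within one cell, then $\|p_t-(\Pi_Bp)_t\|$ has mean at least $\Delta(p^I)\ge c$ on $I$. By Lemma A.2, such intervals cover at most $\eta/2$. The other intervals lie within $1/\Lambda$ of a cell boundary and cover at most $2B/\Lambda$. Take $\Lambda\ge4B/\eta$. ∎

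*Proof of Theorem 1.* Write $\rho=\rho(\mathcal D)$. Lemma A.5 gives the upper bound.

For the lower bound, it suffices to prove the last sentence of the theorem. Indeed, if $\alpha\le\rho<1$, take a detector of level $\alpha'\in(\rho,1)$ and power one, and activate it with probability $\alpha/\alpha'$. Then let $\alpha'\downarrow\rho$. If $\rho=1$, raise an alarm at once with probability $\alpha$. So assume $\rho<\alpha$.

**Step 1: the detector.** Choose an integer $J$ such that $\eta=1/J$ satisfies $\rho+11\eta\le\alpha$. Take $\varepsilon$ from Lemma A.4.

Write $\mathcal D$ as an increasing union of non-empty compact sets $\mathcal C_m$. Since $\rho<1$, no member of $\mathcal D$ is constant. So $c_m=\min_{\mathcal C_m}\Delta$ is positive and non-increasing. Choose the following three sequences, one after the other:

- non-decreasing integers $\Lambda_m\ge J$ for which Lemma A.7 holds with $(\mathcal C_m,\ c_m/2,\ \eta/2)$;
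- non-increasing numbers $\delta_m\le c_m/4$ for which Lemma A.6 holds with $(\mathcal C_{m+1},\lambda_m,\eta)$, where $\lambda_m=1/(J\Lambda_{m+1}^J)$;
- integers $N_m\ge8/\delta_m$ with $\varepsilon(N_m)\le\delta_m/2$.

Put $a_1=N_1$, $m(1)=1$ and $a_{k+1}=\Lambda_{m(k)}a_k$. Set $m(k+1)=m(k)+1$ if the value $m(k)$ has been used at least $J$ times and $a_{k+1}\ge N_{m(k)+1}$. Otherwise set $m(k+1)=m(k)$. Then

$$
m(k)\to\infty,\qquad a_k\ge N_{m(k)},\qquad m(k+J)\le m(k)+1 .
$$

An integer interval $I$ has *scale* $k$ if $a_k\le|I|<a_{k+1}$. An interval of scale $k$ is a *match* if $d(x^I,\mathcal C_{m(k)})\le\delta_{m(k)}$. A match $I$ of scale $k$ is *confirmed* if the matches of scale at most $k-2$ contained in $I$ cover length at most $2\eta|I|$. These properties depend only on the data inside $I$, and not on the position of $I$. Define

$$
\sigma=\min\{N:[0,N]\text{ is a confirmed match}\}.
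$$

**Step 2: power.** Fix $p\in\mathcal D$. Let $n$ be so large that the scale $k$ of $[0,N]$ satisfies $p\in\mathcal C_{m(k-1)}$. We work on the event of Lemma A.4. The interval $[0,N]$ is not noisy, so Lemma A.3 gives

$$
d(X^{[0,N]},p)\le\varepsilon(N)+4/N\le\delta_{m(k)} .
$$

Hence $[0,N]$ is a match.

Let $I\subset[0,N]$ be a match of scale $j\le k-2$ that is not noisy. Then

$$
\Delta(\bar p^I)\ge c_{m(j)}-\delta_{m(j)}-\varepsilon(|I|)\ge\frac{c_{m(k-1)}}2,
\qquad
\frac{|I|}n\le\frac{a_{k-1}}{a_k}=\frac1{\Lambda_{m(k-1)}} .
$$

By Lemma A.7, these intervals cover at most $\eta n/2\le\eta N$. The noisy intervals cover at most another $\eta N$. So $[0,N]$ is confirmed, and $\sigma\le n$.

**Step 3: level.** Fix $x_1,\dots,x_M$. Let $F$ be the set of left endpoints of confirmed matches in $[0,M]$, and choose one such interval $I_s$ for each $s\in F$. By Lemma A.1 it suffices to show $\#F\le(\rho+11\eta)M$.

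Some residue class modulo $J$ contains the scales of at most $\eta M$ of the $I_s$. Remove these intervals. The scales outside this class form *groups* of at most $J-1$ consecutive values, and scales in different groups differ by at least 2.

Go through the groups from the largest scales to the smallest. *Keep* an interval if it is disjoint from all intervals kept in earlier groups, and *drop* it otherwise. Let $U_g$ be the union of the intervals kept in group $g$. The sets $U_g$ are pairwise disjoint.

*Dropped intervals.* Apply Lemma A.2 to each $U_g$. This selects kept intervals of total length at most $2M$. Every dropped $I_s$ meets a selected interval $I$ from an earlier group.

Fix such an $I$, of scale $k$. Then $I_s$ has scale at most $k-2$, so $|I_s|<a_{k-1}\le\eta|I|$. Since $I$ is confirmed, at most $2\eta|I|$ of these $I_s$ are contained in $I$. Each of the others contains an endpoint of $I$, which leaves at most $2a_{k-1}\le2\eta|I|$ values of $s$. Summing over $I$, at most $8\eta M$ intervals are dropped.

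*Kept intervals.* Fix a group $g$ with smallest scale $k$. Put $m=m(k)$ and $L=\Lambda_{m+1}^Ja_k$. Since $m(k+J)\le m+1$, every interval of the group satisfies

$$
4/\delta_m\le a_k\le|I_s|\le L,\qquad d(x^{I_s},\mathcal C_{m+1})\le\delta_m .
$$

Cut each component $V$ of $U_g$ into pieces of length $JL$, the last one possibly shorter. There are at most $|V|/(JL)$ cuts, and each is interior to at most $L$ intervals of the group. This accounts for at most $\eta|V|$ intervals.

Every other kept interval in $V$ lies within a piece, of some length $M'\le JL$. Its length is at least $a_k=\lambda_mJL\ge\lambda_mM'$. By Lemma A.6, the piece contains at most $(\rho+\eta)M'$ such intervals. Summing over pieces, components and groups, at most $(\rho+2\eta)M$ intervals are kept.

Altogether $\#F\le\eta M+8\eta M+(\rho+2\eta)M$. ∎

*Proof of Remark 2.* There are continuum many detectors of level $\alpha$, so we can list them as $\sigma^z$ with $0<z<1/2$. Let $q^z$ have period 1, with value $\mathrm{Ber}(z)$ on $[0,1/2)$ and $\mathrm{Ber}(1-z)$ on $[1/2,1)$. By (1), there is $u(z)\in(0,1)\setminus\{1/2\}$ such that $\sigma^z$ has power at most $\alpha$ against the zoom of $q^z$ to $[u(z),u(z)+1]$. Let $\mathcal D$ consist of these episodes. Its optimal power is then $\alpha$.

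Each member has three constant pieces. In an occurrence within an episode $q$, the middle piece is a maximal interval of constancy of $q$. Its value determines $z$, and its position then determines the starting point. So $O(q,\mathcal D)$ is countable, and $\rho(\mathcal D)=0$. ∎

#### A.1.3 Detectable drift as a lasting change

*Proof of Corollary 1.* The maximal intervals on which an episode $q$ is almost everywhere constant have disjoint interiors. Suppose $q^{[s,s+\ell]}\in\mathcal S_b$. Then $[s+b\ell,s+\ell]$ lies in one of them, say $K=[u,v]$. We have $s<u$, since the zoom is not constant, and

$$
u-s\le b\ell\le\frac b{1-b}|K|. \tag{2}
$$

Summing over $K$ gives $\rho(\mathcal S_b)\le b/(1-b)$.

Conversely, let $q$ alternate between two distributions on $B$ equal cells. Suppose $s$ lies at distance $y$ before an interior cell boundary, where $0<y\le B^{-1}\min\{1,b/(1-b)\}$. Then $q^{[s,s+y/b]}\in\mathcal A_b$. There are $B-1$ such boundaries, so letting $B\to\infty$ gives $\rho(\mathcal A_b)\ge\min\{1,b/(1-b)\}$.

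Finally, $\mathcal A_b$ is tame, being a continuous image of the $\sigma$-compact set $\{(P,Q):P\ne Q\}$. Apply Theorem 1. ∎

#### A.1.4 Drift under an unspecified mixing rate

*Proof of Theorem 2.* Given positive integers $\ell_1,\ell_2,\dots$, the *word of type $k$* consists of $\ell_k-1$ ones followed by a zero. Draw words independently, type $k$ with probability $2^{-k}$. Put $z_k=2^{-k}\ell_k$.

If $Z=\sum_kz_k$ is finite, the stationary renewal process $Y$ is obtained as follows. Choose a pair $(k,i)$ with $1\le i\le\ell_k$, each with probability $2^{-k}/Z$. Write the last $i$ symbols of the word of type $k$, and continue with independent words.

Let $u(i)$ be the probability of an alarm on the stream that consists of $i-1$ ones, a zero, and then independent words. The level condition for $Y$ reads

$$
A:=\sum_k2^{-k}\sum_{i\le\ell_k}u(i)\le\alpha Z. \tag{3}
$$

Let $u_k(i)$ be the probability that the alarm occurs before any independent word of type greater than $k$ has begun. Put $A_0=0$ and

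$$
A_k=\sum_{j\le k}2^{-j}\sum_{i\le\ell_j}u_k(i).
$$

The number $A_k$ depends only on $\ell_1,\dots,\ell_k$, and $A_k\uparrow A$ by monotone convergence. We may therefore define the lengths recursively by

$$
\ell_1=1,\qquad\ell_{k+1}=k+\big\lceil2^{k+1}(A_k-A_{k-1})/\gamma\big\rceil .
$$

Then $\ell_k\to\infty$, and

$$
\frac{A_k-A_{k-1}}\gamma<z_{k+1}\le\frac{A_k-A_{k-1}}\gamma+(k+1)2^{-k-1}. \tag{4}
$$

*The process exists.* Put $Z_k=\sum_{j\le k}z_j$. Applying (3) to the sequence $\ell_1,\dots,\ell_k,1,1,\dots$ gives $A_k\le\alpha(Z_k+1)$. Summing (4), we obtain

$$
Z_{k+1}\le2+A_k/\gamma\le2+(\alpha/\gamma)(Z_k+1).
$$

Since $\alpha<\gamma$, the $Z_k$ are bounded. So $Y$ exists, and $\mathbb P(Y_1=0)=1/Z>0$.

The distance to the next zero is a stationary irreducible Markov chain on a countable set. It is aperiodic because $\ell_1=1$. Every such chain is strongly mixing (Bradley, 2005), and hence so is $Y$.

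*The change is missed.* Put $\bar u_j=\ell_j^{-1}\sum_{i\le\ell_j}u(i)$. We have $A=\sum_jz_j\bar u_j$ and $A_{k-1}\le\sum_{j<k}z_j\bar u_j$. Together with (4), this gives for every $k$

$$
\sum_{j\ge k}z_j\bar u_j\le A-A_{k-1}\le\gamma\sum_{j>k}z_j<\gamma\sum_{j\ge k}z_j .
$$

Hence $\bar u_j<\gamma$ for infinitely many $j$.

Let $W$ be the position of the first zero of $Y$. The alarm probability in the theorem equals $v(\tau)=\mathbb E\,u(\tau+W)$. The means of $u$ and of $v$ over $\{1,\dots,\ell\}$ differ by at most $\mathbb E\min\{1,W/\ell\}$, which tends to zero. Therefore $\liminf_\tau v(\tau)\le\liminf_j\bar u_j\le\gamma$. ∎

#### A.1.5 Restart-confirmed drift detection

*Proof of Theorem 3.* Put $\beta=\alpha/(1+\alpha)$, so that $\beta/(1-\beta)=\alpha$.

**Part 1.** Fix a sequence $x$ and an integer $M$. Let $F$ be the set of $s\ge0$ for which Algorithm 1, started after time $s$, reports drift at an absolute time $N(s)\le M$. For $s\in F$,

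$$
D_s-s\le\beta(N(s)-s),\qquad\#\{s'\ge s:D_{s'}\le N(s)\}\le\beta(N(s)-s). \tag{5}
$$

Assume $F\ne\emptyset$. Put $s_1=\min F$, $N_0=0$ and $N_j=N(s_j)$. As long as there is one, let $s_{j+1}$ be the least $s\in F$ with $s>s_j$ and $D_s>N_j$.

Every $s\in F$ with $s_j\le s<s_{j+1}$ has $D_s\le N_j$. For the last $j$, the same holds for all $s\in F$ with $s\ge s_j$. The second inequality of (5) thus gives $\#F\le\beta\sum_j(N_j-s_j)$. The first gives

$$
N_{j-1}<D_{s_j}\le N_j-(1-\beta)(N_j-s_j).
$$

Therefore

$$
\#F\le\frac\beta{1-\beta}\sum_j(N_j-N_{j-1})\le\alpha M,
$$

and Lemma A.1 applies.

**Part 2.** Put $N=\lceil C\tau\rceil$, so that $\beta N\ge(1+\kappa)\tau$. Let $R'$ count the $s$ with $\tau\le s<N$ and $D_s<\infty$. By stationarity, $\mathbb ER'\le\eta(N-\tau)\le\eta C\tau$. So $\mathbb P(R'>\kappa\tau)\le C\eta/\kappa$. If $R'\le\kappa\tau$, then $R_N\le\tau+R'\le\beta N$. If also $D_0\le(1+\kappa)\tau$, then $\sigma_{D,\alpha}\le N$.

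**Part 3.** Take $\varepsilon$ from Lemma A.4 with $\eta=(\beta-b)/2$. Let $p\in\mathcal S_b$, and work on the event of that lemma with $n$ large.

Put $N'=\lfloor\beta N\rfloor$. Since $N'>\eta N$, the interval $[0,N']$ is not noisy. By Lemma A.3, $\Delta(X^{[0,N']})\ge\Delta(p^{[0,\beta]})-o(1)$. Moreover $\Delta(p^{[0,\beta]})>0$, because $p$ has drift, is constant on $[b,1]$, and $b<\beta$. Hence $D_0\le N'$.

If $s\ge bn$ and $D_s\le N$, then $\bar p$ is constant on $[s,D_s]$, so this interval is noisy. There are at most $\eta N$ such $s$. Thus $R_N\le bn+1+\eta N\le\beta N$, and $\sigma_{D,\alpha}\le N$. ∎

*Proof of Corollary 2.* For $i,j\ge1$ put $\alpha_{ij}=\alpha2^{-i-j}$ and $\beta_{ij}=\alpha_{ij}/(1+\alpha_{ij})$. Take $\varepsilon_{ij}$ from Lemma A.4 for $r_i$ and $\eta=\beta_{ij}/2$. Apply Algorithm 1 at level $\alpha_{ij}$ to

$$
D^{ij}=\min\{N:\Delta(x^{[0,N]})>2^{-j}+\varepsilon_{ij}(N)\}.
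$$

The minimum $\sigma$ of the resulting detectors has level $\sum_{i,j}\alpha_{ij}=\alpha$.

Given $p$ and $i$, choose $t_0$ and $j$ with $\Delta(p^{[0,t_0]})>2^{-j}$. Choose $t_1\ge t_0$ such that $p_t$ is within $2^{-j}$ of its limit for $t\ge t_1$. Put $\beta=\beta_{ij}$ and $H=3t_1/\beta$, and consider an $r_i$-sample of $p^{[0,H]}$ of duration $n$.

Its initial part is a sample of $p^{[0,t_0]}$ of duration $nt_0/H$. Lemmas A.3 and A.4, applied to this part, give $D^{ij}_0\le\beta n/3$ with probability tending to one. A copy started at $s\ge\beta n/3$ can raise an alarm only on a noisy interval. So $R_N\le\beta n/3+1+\beta N/2\le\beta N$ with probability tending to one. On both events together, $\sigma\le n$. ∎

#### A.1.6 Recurrence densities of common types of drift

*Proof of Lemma 1.* Each family is a continuous image of a $\sigma$-compact parameter set, so it is tame.

*Given pair.* Write $O=O(q,\mathcal D)$. The set $O$ lies in the maximal intervals on which $q=P$. The maximal intervals on which $q=Q$ therefore have total length at most $1-|O|$. Now (2) gives $|O|\le b(1-|O|)/(1-b)$, that is, $|O|\le b$. The episode itself has $O=[0,b)$.

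*Trends.* The maximal intervals $K$ on which the Bernoulli parameter of $q$ is affine have disjoint interiors. The slope on $K$ is at most $1/|K|$ in absolute value, so an occurrence within $K$ has length at least $v_0|K|$. Its possible starting points fill at most $(1-v_0)|K|$. The episode $q_t=\mathrm{Ber}(t)$ attains $1-v_0$. It also gives $\rho=1$ for the family of all trends.

*Seasons.* Two sinusoids that agree on an interval coincide. So all occurrences lie in maximal intervals with disjoint interiors, on each of which $q$ follows a single sinusoid. Suppose such an interval comprises $y\ge1$ periods. Starting points lie in its first $y-1$ periods and have phase in $[0,\varphi_0]$. They therefore fill at most $\varphi_0\lceil y-1\rceil\le\varphi_0y$ periods, which gives $\rho\le\varphi_0$. A member with integer frequency $\omega$ has $|O|\ge\varphi_0(\omega-1)/\omega$. Let $\omega\to\infty$. ∎
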